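\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,float,hyperref}
\usepackage[skip=8pt plus1pt]{parskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\ball}{\mathrm B}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\D}{\mathrm d}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cod}{\operatorname{cod}}
\newcommand{\tail}{\overline\Phi}
\newcommand{\lphi}{\underline\varphi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\allowdisplaybreaks

\title{The Optimal Cost of Projection in the Lifted Proximal Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimization problem inside the constrained and composite samplers of Dang and Liang. Each of their iterations projects a Gaussian perturbation of the current point onto a lifted convex set, using $\widetilde{\mathcal O}(d)$ oracle calls. We determine the optimal cost up to logarithmic factors. If the current point is $M$-warm and the step size is $\beta\in[1,d]$ times theirs, the cost is $\widetilde\Theta(\beta+\min\{d,\log M\})$. Their bound can therefore be improved by nearly a factor of $d$ from a warm start, and is optimal from a cold one.

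Second, we show that the corresponding proximal step without lifting costs $\widetilde\Theta(\beta+\sqrt{\beta\min\{d,\log M\}})$. In particular, the proximal map of a Lipschitz convex function has smoothed oracle complexity $\widetilde\Theta(\sqrt d)$ at a scale where its worst-case complexity is $\widetilde\Theta(d)$. The lower bounds hold for all randomized algorithms and come from a Poisson polytope. The upper bounds come from an annealed cutting-plane method whose cost is controlled by the logarithm of a rejection count.

Finally, we prove lower bounds for every implementation of the lifted restricted Gaussian oracle, whether or not it projects. They show that lifting can raise the cost of this oracle from $\mathcal O(1)$ to $\widetilde\Omega(\sqrt d)$.

\textbf{Key words.} Proximal sampler, epigraph lifting, oracle lower bounds, smoothed complexity, cutting-plane method.
\end{abstract}

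\section{Introduction}

This paper asks how far the oracle complexity bounds of Dang and Liang \cite[Theorems 4.4(a) and 5.3(a)]{DL} can be improved.

\textbf{Problem formulation.}
The proximal sampler \cite{LST} alternates a Gaussian step with a call to a restricted Gaussian oracle (RGO). In \cite{DL} it is run on a density $\pi\propto e^{-at}\mathbf 1_Q$, where $Q$ is a convex set obtained by epigraph lifting and $t$ is the last coordinate. From the current point $w\in Q$, the Gaussian step produces the center
\begin{equation}\label{eq:center}
z=w+\sqrt\eta\,Z-a\eta\,e_t,\qquad Z\sim\N(0,I),
\end{equation}
and the RGO draws from $\N(z,\eta I)|_Q$. Dang and Liang take $\eta=a^{-2}$ and implement the RGO exactly in two phases. A cutting-plane method approximates the projection of $z$ onto $Q$ with $\widetilde{\mathcal O}(d)$ oracle calls. A rejection sampler centered there then uses $\mathcal O(M)$ proposals on average, provided the law of $w$ is $M$-warm.

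We allow any step size $\eta=\beta a^{-2}$ with $1\le\beta\le d$. To isolate the effect of lifting, we also consider an $L$-Lipschitz convex potential $V$ without lifting. There $\eta=\beta L^{-2}$, and the first phase computes $\prox_{\eta V}(w+\sqrt\eta Z)$. Subproblems of the same form occur in projected and proximal Langevin methods \cite{BEL,DMM}.

\textbf{The projection step revisited.}
The bound $\widetilde{\mathcal O}(d)$ makes essentially no use of the randomness in \eqref{eq:center}. For a polyhedron, a natural measure of difficulty is the codimension of the face onto which $z$ projects. We show that its expectation, suitably defined for all convex functions, can replace the dimension in a cutting-plane bound. This expectation is in turn bounded by the entropy that the Gaussian step creates. Conversely, we construct instances on which both estimates are sharp up to logarithms.

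\textbf{Contributions.}
Write $D=\min\{d,\log M\}$.

\emph{Constrained and composite sampling.}
By Theorems \ref{thm:lower} and \ref{thm:upper}, the optimal expected number of calls for the projection is
\[
\widetilde\Theta(\beta+D)
\]
for both liftings in \cite{DL}. At $\beta=1$, our method can replace their first phase without affecting exactness or the proposal bound. For constant $M$, this removes a factor $d$ from their total oracle complexity, up to logarithms. A larger step size divides their iteration bound by at most $\beta$, and the cost of one projection grows by the same factor.

\emph{Smoothed complexity of the proximal map.}
Without lifting, the same theorems give
\[
\widetilde\Theta\big(\beta+\sqrt{\beta D}\big).
\]
For an arbitrary deterministic $w$, the answer is $\widetilde\Theta(\sqrt{\beta d})$. Thus, at $\beta=1$, lifting squares the cost of the optimization step.

\emph{Arbitrary RGO implementations.}
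Theorem \ref{thm:rgo} shows that avoiding projections does not remove the dependence on $M$. At $\beta=1$, even an approximate RGO needs $\widetilde\Omega(D)$ calls for the constrained lifting and $\widetilde\Omega(\sqrt D)$ calls for the composite lifting.

\textbf{Comparison to existing works.}

\underline{Optimization:}
At the accuracy used in \cite{DL}, the previous bound for these subproblems is $\widetilde{\mathcal O}(d)$, by cutting planes \cite{Vaidya,LSW}; see also \cite{LC}. This order is classical for worst-case centers \cite{NY}. The method of \cite{Gladin} adapts to the dimension of a subspace that it discovers, while our bound assumes no low-dimensional structure. To our knowledge, the dimension dependence for Gaussian centers, a smoothed complexity in the sense of \cite{ST}, was not known.

\underline{Sampling:}
Projection-free RGOs are known. Those of \cite{GLL,FYC,KVZ,KV} allow a small error or failure probability. Vence-Nogueira \cite{VN} implements the unlifted RGO exactly at $\beta=1$, with fewer than $164$ expected evaluations at every center. Theorem \ref{thm:rgo} rules out such a result after lifting. The lower bounds in \cite{CDLLN,Vempala,ZS} concern the whole sampling task. Ours concern one iteration, and we claim no new record for sampling itself.

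\underline{Techniques:}
Hiding affine pieces in a maximum goes back to \cite{NY}, and our polytope is a relative of Nazarov's \cite{Nazarov}. We analyze it with Gordon's inequality \cite{Gordon,TOH}. The algorithm combines centroid cuts \cite{Grunbaum,BV} with annealing \cite{KalaiV}. Its analysis borrows the divergence formula for degrees of freedom \cite{Stein,MW} and the change of variables behind randomize-then-optimize \cite{RTO}.

\textbf{Organization.}
Section \ref{sec:prelim} fixes the oracle model. Section \ref{sec:lower} proves the lower bound for the projection step, and Section \ref{sec:upper} matches it. Section \ref{sec:rgo} treats arbitrary RGO implementations, and Section \ref{sec:conclusion} concludes. Appendix \ref{app} proves two auxiliary lemmas.

\section{Notation and Definitions}\label{sec:prelim}

We write $\ball_n$ for the Euclidean unit ball, $\hat x=x/\|x\|$, and $[s]_+=\max\{s,0\}$. The letters $c,C$ denote positive universal constants. Tildes hide powers of $\log(d\gamma)$, with $\gamma$ as below. A law $\mu$ is $M$-warm if $\mu\le M\pi$. We always assume $d\ge2$ and $1\le\beta\le d$.

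\textbf{The three settings.} All functions and sets are closed and convex, and all targets are integrable.
\begin{itemize}
\item[(P1)] \emph{Constrained.} Here $R_{\rm in}\ball_d\subseteq K\subseteq R_{\rm out}\ball_d$, and $f$ is $L$-Lipschitz on $K$. Set
\[
Q=\{(x,t):x\in K,\ f(x)\le at\},\qquad a=\frac{LR_{\rm out}+d}{R_{\rm in}},\qquad \gamma=\frac{8R_{\rm out}}{R_{\rm in}}.
\]
\item[(P2)] \emph{Composite.} Here $f$ and $h$ are $L_f$- and $L_h$-Lipschitz on $\R^d$. With the constant $C_0$ of \cite{DL}, set $\gamma=8$ and
\[
Q=\{(x,s,t):h(x)\le as,\ f(x)+as\le at\},\quad a=\max\{1,L_f,L_h,L_h\sqrt{C_0\log(d+1)}\}.
\]
\item[(P3)] \emph{Unlifted.} Here $V$ is $L$-Lipschitz on $\R^d$ and $\pi\propto e^{-V}$. Set $\gamma=8$, $\eta=\beta/L^2$, $\varphi=\eta V$, and $z=w+\sqrt\eta Z$.
\end{itemize}
In (P1) and (P2), set $\pi\propto e^{-at}\mathbf 1_Q$ and $\eta=\beta/a^2$, define $z$ by \eqref{eq:center}, and let $\varphi$ be $0$ on $Q$ and $+\infty$ elsewhere. In every setting, $w\sim\mu$ lies in the domain of $\varphi$ and is independent of $Z$.

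\textbf{Oracles.}
An algorithm receives $w$, $z$, and the numerical parameters. In (P3), a call returns a value and a subgradient of $V$. In (P1) and (P2), the upper bound uses only a separation oracle for $Q$. The lower bounds allow values and subgradients of $f$ and separation for $K$, with $h$ known explicitly. These implement separation for $Q$ \cite[Lemma 4.2]{DL}. Computation between calls is free.

\textbf{Accuracy.}
Let
\[
F(x)=\varphi(x)+\tfrac12\|x-z\|^2,\qquad p=\prox_\varphi(z)=\operatorname{argmin}F.
\]
An \emph{$\varepsilon$-solution} is a point $\tilde p$ with $F(\tilde p)-F(p)\le\varepsilon\eta$. It satisfies $\|\tilde p-p\|\le\sqrt{2\varepsilon\eta}$, so $\varepsilon=1/(d+2)$ suffices for both rejection samplers in \cite{DL}. Their accuracy requirements each imply
\begin{equation}\label{eq:accuracy}
\|\tilde p-p\|\le\sqrt{8\eta/d}.
\end{equation}

\textbf{Gaussian tails.}
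Let $\tail$ be the standard normal tail function. Its hazard rate at $t>0$ lies between $t$ and $t+1/t$. Hence
\begin{equation}\label{eq:tail}
e^{-s(t+s+1/t)}\le\tail(t+s)/\tail(t)\le e^{-st}\qquad(t>0,\ s\ge0).
\end{equation}

\section{Lower Bound for the Projection Step}\label{sec:lower}

Our main result is stated next and proved in Subsection \ref{sub:lowerproof}.

\begin{theorem}\label{thm:lower}
There are universal constants $c,M_0>0$ with the following property. Let $M\ge M_0$ and $n_M=\min\{d,\log M/\log\log M\}$. Suppose a randomized algorithm achieves \eqref{eq:accuracy} with probability at least $2/3$, for every instance and every $M$-warm $\mu$. Then, for some instance and some such $\mu$, its expected number of calls is at least
\begin{enumerate}[label=(\alph*)]
\item $c(\beta+n_M)-1$ in each of (P1) and (P2);
\item $c(\beta+\sqrt{\beta n_M})-1$ in (P3).
\end{enumerate}
In (P3), an algorithm that is only required to succeed for $w=0$ needs at least $c\sqrt{\beta d}-1$ expected calls.
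\end{theorem}

\subsection{A Poisson polytope}

Let $n$ be sufficiently large and $1\le m\le n/1250$. Let $\mathcal P$ be a Poisson process on $\R^n$ with intensity
\[
\Lambda=N\cdot\N(0,I_n),\qquad N=m/\tail(\sqrt n).
\]
Define
\begin{equation}\label{eq:hard}
G(x)=\max_{\theta\in\mathcal P\cup\{0\}}\langle\theta,x\rangle,\qquad f(x)=\frac{G(x)}{30\sqrt n},\qquad H(x)=\{\theta:\langle\theta,x\rangle>G(x)\}.
\end{equation}
A call at $x$ reveals the lexicographically first maximizer, which gives the value and a subgradient of $f$. The halfspace $H(x)$ contains no point of $\mathcal P$, and $\Lambda(H(x))=N\tail(G(\hat x))$ for $x\ne0$.

We will show that an accurate proximal point has $\Lambda(H(x))\ge cm$, whereas each call clears at most one unit of intensity on average. First we record that $f$ is a legitimate instance. The proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:regular}
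There are a law $\nu_\circ$ on $\R^n$, depending only on $(n,m)$, and an event $\mathcal G$ of probability at least $0.97$ on which the following hold.
\begin{enumerate}[label=(\alph*)]
\item $G$ is $3\sqrt n$-Lipschitz, so $f$ is $\frac1{10}$-Lipschitz, and $f(x)\ge\|x\|/40$ for all $x$.
\item There is a set $S\subseteq\{29n\le\|x\|\le31n\}$ with $\nu_\circ(S)\ge0.98$ such that $\nu_\circ(\cdot\mid S)$ is $M_0$-warm for the density proportional to $e^{-f}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:explore}
If a randomized algorithm makes at most $T$ calls and outputs $x$, then $\E\Lambda(H(x))\le T+1$.
\end{lemma}

\begin{proof}
Fix the algorithm's randomness and count the output as one more query. Let $U_i$ be the union of the halfspaces $H$ at the first $i$ queries. We prove by induction that $\E\Lambda(U_i)\le i$ and that, given the first $i$ answers, the unrevealed points form a Poisson process with intensity $\Lambda|_{U_i^c}$.

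A query at $0$ reveals nothing about $\mathcal P$ if we let it return $0$, so let the next query be $x\neq0$. Let $s_0$ be the largest value of $\langle\theta,x\rangle$ over the origin and the revealed points. Lower $s$ from $+\infty$ to $s_0$, and stop early if the hyperplane $\{\langle\theta,x\rangle=s\}$ meets an unrevealed point. This sweep stops at $G(x)$. It determines the answer almost surely, because an unrevealed point ties with probability zero.

Use the continuous function $s\mapsto\Lambda(\{\langle\theta,x\rangle>s\}\setminus U_i)$ as a clock. The unrevealed points then arrive as a Poisson process of rate one. Hence $\Lambda(U_{i+1}\setminus U_i)$ is dominated by an $\operatorname{Exp}(1)$ variable. By the strong Markov property, the process in the unswept region is still Poisson.
\end{proof}

Although directions with large $\Lambda(H)$ are hard to find, one lies close to any given direction. To prove this we use Gordon's inequality \cite{Gordon} in the form of \cite[Theorem 3(i)]{TOH}. Let $S_1,S_2$ be compact, let $\psi$ be continuous, and let the matrix $\Xi$ and the vectors $g,g'$ have independent standard normal entries. Then, for every real $r$,
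\begin{equation}\label{eq:gordon}
\begin{split}
&\Pr\Big(\min_{q\in S_1}\max_{u\in S_2}\{q^\top\Xi u+\psi(q,u)\}<r\Big)\\
&\qquad\le2\Pr\Big(\min_{q\in S_1}\max_{u\in S_2}\{\|q\|\langle g',u\rangle+\|u\|\langle g,q\rangle+\psi(q,u)\}\le r\Big).
\end{split}
\end{equation}

\begin{lemma}\label{lem:direction}
Fix a unit vector $v_0$. With probability at least $0.97$, there is a unit vector $v$ with
\[
G(v)\le\sqrt n+\frac1{\sqrt n},\qquad\langle v,v_0\rangle\ge1-\frac{1250\,m}{n^2}.
\]
\end{lemma}

\begin{proof}
Write the points as $\theta_j=s_jv_0+\xi_j$ with $\xi_j\perp v_0$. Given the heights $s=(s_j)$, the $\xi_j$ are the rows of a standard Gaussian matrix $\Xi$. The claim is trivial if there are no points. Put $\alpha=50\sqrt m/n\le1$ and $t_*=\sqrt{n(1+\alpha^2)}$. With $q$ ranging over the probability simplex, the minimax theorem gives
\[
Y:=\min_{u\perp v_0,\ \|u\|\le\alpha}\ \max_j\langle\theta_j,v_0+u\rangle
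=-\min_q\big\{\alpha\|\Xi^\top q\|-\langle q,s\rangle\big\}.
\]
Apply \eqref{eq:gordon} conditionally on $s$, with $S_2$ the sphere of radius $\alpha$ in $v_0^\perp$. Averaging over $s$ yields
\begin{equation}\label{eq:aux}
\Pr(Y>t_*)\le2\Pr\Big(\max_q\{\langle q,s-\alpha g\rangle-\alpha\|g'\|\|q\|\}\ge t_*\Big).
\end{equation}
The entries of $s'=(s-\alpha g)/\sqrt{1+\alpha^2}$ form a Poisson process with intensity $N\cdot\N(0,1)$. Let $W^2=\sum_j[s'_j-\sqrt n]_+^2$. By \eqref{eq:tail},
\[
\E W^2=\int_0^\infty2rN\tail(\sqrt n+r)\,\D r\le2m/n.
\]
So with probability at least $0.985$ we have $W^2\le200m/n$ and $\|g'\|\ge\sqrt n/2$. On this event, for every $q$,
\[
\langle q,s-\alpha g\rangle-\alpha\|g'\|\|q\|
\le t_*+\|q\|\big(\sqrt2\,W-\alpha\|g'\|\big)\le t_*-5\|q\|\sqrt{m/n}<t_*.
\]
By \eqref{eq:aux}, $Y\le t_*$ with probability at least $0.97$. Normalize $v_0+u$ for a minimizing $u$ to obtain $v$. Then $G(v)\le\sqrt n(1+\alpha^2/2)$ and $\langle v,v_0\rangle\ge1-\alpha^2/2$. Finally, $\alpha^2/2=1250m/n^2\le1/n$.
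\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sub:lowerproof}

\underline{Step 1: the instances.}
Let $n_0$ be the largest integer in $[1,d]$ with $(40n_0)^{n_0}\le M$. Then $n_0\ge cn_M$. We distinguish two cases.
\begin{itemize}
\item \emph{Case I: $n_0\le\beta$.} Set $n=d$ and $m_*=\beta$.
\item \emph{Case II: $n_0>\beta$.} Set $n=n_0$. Set $m_*=n$ in (P1) and (P2), and $m_*=\sqrt{\beta n}$ in (P3).
\end{itemize}
In both cases $\beta\le n$ and $m_*\le n$, and it suffices to prove the bound $cm_*-1$. We may therefore assume that $m_*$ exceeds any given universal constant. Take $f$ from \eqref{eq:hard} with $m=10^{-8}m_*$.

Split a point of $\R^d$ as $(x,u)\in\R^n\times\R^{d-n}$, let $f$ act on $x$, and declare $L=L_f=1$. Let $R$ be large. In (P1), take $K=R\ball_n\times R\ball_{d-n}$, so that $1\le a\le2$. In (P2), take $h=L_h[\|u\|-R]_+$ with $0<L_h\le1/2$ so small that $a=1$. In (P3), take $V=f+h$. These are valid instances on $\mathcal G$, and $\beta/4\le\eta\le\beta$.

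In Case I there is no $u$-block, and we draw $x_0\sim\nu_\circ(\cdot\mid S)$. In Case II, draw $x_0$ uniformly from $\ball_n$ and $u_0$ uniformly from $(R-10d)\ball_{d-n}$. The law of $x_0$ is $e^{1/10}40^nn!$-warm by Lemma \ref{lem:regular}(a), and that of $u_0$ is $2$-warm for large $R$. So the start is $M$-warm in both cases.

The lifted coordinates are drawn from their conditional law under $\pi$, which preserves warmness. With independent $E_1,E_2\sim\operatorname{Exp}(1)$, this means
\[
at_0=f(x_0)+E_1\ \text{ in (P1)},\qquad s_0=E_1,\quad t_0=f(x_0)+E_1+E_2\ \text{ in (P2)}.
\]

\underline{Step 2: a typical event.}
In Case I, we now draw $x_0$ from $\nu_\circ$ without conditioning. The original experiment is recovered by conditioning on $x_0\in S$. In both cases $(x_0,u_0,E_1,E_2,Z)$ is then independent of $\mathcal P$, and the input $(w,z)$ can be generated with one call.

Let $y$ be the $x$-block of $z$ and put $\rho=\sqrt{\eta n}$, so that $\sqrt{\beta n}/2\le\rho\le n$. Consider the following conditions.
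\begin{enumerate}[label=(\roman*)]
\item $\mathcal G$ holds, and $x_0\in S$ in Case I.
\item $0.99\rho\le\|y-x_0\|\le1.01\rho$, and the $u$-block of $z$ has norm at most $R$.
\item $E_1$, $E_2$, and the lifted coordinates of $Z$ have absolute value at most $6$.
\item $f(y)-f(x_0)\ge-\sqrt\beta$.
\item The conclusion of Lemma \ref{lem:direction} holds for $v_0=\hat y$.
\end{enumerate}
Conditions (i), (ii), (iii), and (v) fail with probability at most $0.05$, $0.02$, $0.01$, and $0.03$. On $\mathcal G$, convexity bounds $f(y)-f(x_0)$ below by a centered Gaussian of variance at most $\beta/100$, so (iv) contributes at most $0.01$. All five hold with probability at least $0.88$. We assume them in Steps 3 and 4.

\underline{Step 3: the multiplier.}
We claim that the $x$-block of $p$ is $x_*=\prox_{\lambda f}(y)$ for some $\lambda$, with
\begin{equation}\label{eq:claim}
\|x_*\|\ge\rho/2,\qquad n\lambda/\|y\|\ge m_*/330.
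\end{equation}
In (P3), $\lambda=\beta$. In (P1) and (P2), first project onto the larger set obtained by dropping $K$ or replacing $h$ by $0$. Let $\lambda\ge0$ be the multiplier of the constraint containing $f$. The optimality conditions leave $u$ unchanged and give $x_*=\prox_{\lambda f}(y)$, together with
\[
t_*=z_t+a\lambda\ \text{ in (P1)},\qquad s_*=[z_s-\lambda]_+,\quad t_*=z_t+\lambda\ \text{ in (P2)}.
\]
Let $\Delta=f(y)-az_t$ in (P1) and $\Delta=f(y)+z_s-z_t$ in (P2). We have $f(y)-\lambda\le f(x_*)\le f(y)$. Feasibility therefore gives $\lambda\ge\Delta/5$. Complementary slackness gives $\lambda\le[\Delta]_+$ in (P1) and $\lambda\le[\Delta]_++|z_s|$ in (P2). Put $\Delta_0=f(y)-f(x_0)+\beta$. By (iii), $|\Delta-\Delta_0|\le18\sqrt\beta$ and $|z_s|\le12\sqrt\beta$. Hence
\begin{equation}\label{eq:lambda}
(\Delta_0-18\sqrt\beta)/5\le\lambda\le[\Delta_0]_++30\sqrt\beta.
\end{equation}

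Since $\beta\le2\rho$ and $\sqrt\beta\le2\rho/\sqrt n$, we obtain $\lambda\le3\rho$ in all three settings. Thus $\|x_*-y\|\le\lambda/10\le0.3\rho$. Moreover, $27n\le\|y\|\le33n$ in Case I and $0.9\rho\le\|y\|\le1.1\rho$ in Case II. This proves the first part of \eqref{eq:claim}. It also shows, with (ii), that for large $R$ the relaxed projection belongs to $Q$ and so equals $p$.

For the second part, in Case I, (iv) and \eqref{eq:lambda} give $\lambda\ge\beta/10$. In Case II, $\Delta_0\ge0.9\rho/40-1/10$, so $\lambda\ge\rho/300$ in (P1) and (P2). In Case II of (P3), $n\lambda/\|y\|\ge\sqrt{\beta n}/1.1$. Each of these gives \eqref{eq:claim}.

\underline{Step 4: an accurate point clears a large halfspace.}
Let $v$ be given by (v). Comparing the proximal objective at $x_*$ and at $\|x_*\|v$, and dividing by $\|x_*\|$, gives
\[
\frac{\lambda}{30\sqrt n}\big(G(\hat x_*)-G(v)\big)\le\langle y,\hat x_*-v\rangle\le\frac{1250\,m\|y\|}{n^2}.
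\]
By \eqref{eq:claim} and the choice of $m$, it follows that $G(\hat x_*)\le\sqrt n+2/\sqrt n$.

Let $x$ be the $x$-block of a point satisfying \eqref{eq:accuracy}. Then $\|\hat x-\hat x_*\|\le2\|x-x_*\|/\|x_*\|\le12/n$. Lemma \ref{lem:regular}(a) gives $G(\hat x)\le\sqrt n+38/\sqrt n$, and \eqref{eq:tail} yields
\begin{equation}\label{eq:clear}
\Lambda(H(x))\ge e^{-39}m.
\end{equation}

\underline{Step 5: counting calls.}
Suppose the algorithm makes at most $T$ expected calls on every valid instance. Stop it and output $0$ if it exceeds $6T$ calls. It now fails with probability at most $1/2$ on each valid instance. Consequently \eqref{eq:clear} holds with probability at least $0.88-0.5>1/3$. Lemma \ref{lem:explore}, including the call that generates the input, gives $e^{-39}m/3\le6T+2$. This proves (a) and (b).

For the last assertion, use Case II with $n=d$ and $x_0=0$. Steps 2 to 5 used only $\beta\le n$, $\|x_0\|\le1$, and the independence of $x_0$ from $\mathcal P$. \hfill$\square$

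\section{A Matching Cutting-Plane Method}\label{sec:upper}

We next show that Theorem \ref{thm:lower} is sharp up to logarithms. A bound in relative entropy is enough, and $\KL(\mu\|\pi)\le\log M$ for an $M$-warm law.

\begin{theorem}\label{thm:upper}
Let $0<\varepsilon\le1/2$ and $D_\mu=\min\{d,\KL(\mu\|\pi)\}$, where the divergence may be infinite. Algorithm \ref{alg} always returns an $\varepsilon$-solution. Its expected number of calls is at most
\begin{enumerate}[label=(\alph*)]
\item $C(\beta+D_\mu)\log^2(d\gamma/\varepsilon)$ in (P1) and (P2);
\item $C(\beta+\sqrt{\beta D_\mu})\log^2(d\gamma/\varepsilon)$ in (P3).
\end{enumerate}
\end{theorem}

The rejection analysis in \cite{DL} uses only the distance from $\tilde p$ to $p$, and their chain preserves warmness. With $\varepsilon=1/(d+2)$, each of their iterations can thus be run exactly with $\mathcal O(\log(2M)\log^2(d\gamma))$ expected calls for the projection, followed by $\mathcal O(M)$ expected proposals.

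\subsection{The annealed centroid method}

In this section, $n\in\{d,d+1,d+2\}$ is the ambient dimension. The method keeps a polyhedral model $\lphi\le\varphi$ and sets $\underline F=\lphi+\frac12\|\cdot-z\|^2$. Initially $\lphi=0$ in (P1) and (P2), while $\lphi$ is a linearization of $\varphi$ at $z$ in (P3). \emph{Adding the cut at $x$} means one of two operations. For a separator $g$, we set $\lphi=+\infty$ on $\{x':\langle g,x'-x\rangle>0\}$. For a subgradient, we replace $\lphi$ by its maximum with the linearization at $x$.

\begin{algorithm}[H]
\caption{Annealed centroid method, starting from stage $j=1$}\label{alg}
\begin{algorithmic}[1]
\State Set $\tau_j=4^{-j}\eta$. Call the oracle at the mean $x$ of the law $\nu\propto\exp(-\underline F/\tau_j)$.
\State If $\varphi(x)>\E_\nu\lphi+\tau_j$, add the cut at $x$ and go to step 1.
\State If $F(x)-\min\underline F\le\varepsilon\eta$, return $x$. Otherwise increase $j$ by one and go to step 1.
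\end{algorithmic}
\end{algorithm}

For a set $Q$, the law $\nu$ is the RGO of an outer polyhedral approximation, and a stage ends when its mean is feasible. Computing the mean requires no calls. It is an integral over the span of the cut normals.

For a convex $\phi$ whose domain has nonempty interior, define $U_0(\phi)=\min\{\phi+\frac12\|\cdot-z\|^2\}$ and
\[
U_\tau(\phi)=-\tau\log\E_{X\sim\N(z,\tau I)}e^{-\phi(X)/\tau},\qquad
\kappa_\tau=\frac{U_\tau(\varphi)-U_0(\varphi)}{\tau}.
\]
Equivalently,
\begin{equation}\label{eq:kappa}
e^{-\kappa_\tau}=(2\pi\tau)^{-n/2}\int e^{-(F(x)-F(p))/\tau}\,\D x.
\end{equation}
So $e^{\kappa_\tau}$ is the expected number of proposals when $e^{-F/\tau}$ is sampled by rejection from $\N(p,\tau I)$, with the envelope given by strong convexity. The next result bounds the number of calls by the logarithms of these counts. Write $\kappa_i=\kappa_{\tau_i}$ for $i\ge0$.

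\begin{proposition}\label{prop:calls}
Let $\ell_0$ be the initial value of $\min\underline F$. For every $z$, Algorithm \ref{alg} returns an $\varepsilon$-solution, and the number of calls after initialization is at most
\[
\frac{16(F(p)-\ell_0)}{\eta}+88\sum_{i\ge0}(1+\kappa_i)\,\mathbf 1\{1+\kappa_i>4^i\varepsilon\}.
\]
\end{proposition}

\begin{proof}
\underline{Step 1: comparing temperatures.}
A law $\nu$ with mean $\bar x$ satisfies
\begin{equation}\label{eq:KLsplit}
\KL(\nu\|\N(z,\tau I))=\frac{\|\bar x-z\|^2}{2\tau}+\KL(\nu\|\N(\bar x,\tau I)).
\end{equation}
The Gibbs variational principle therefore reads
\begin{equation}\label{eq:gibbs}
U_\tau(\phi)=\min_\nu\Big\{\E_\nu\phi+\tfrac12\|\bar x-z\|^2+\tau\KL(\nu\|\N(\bar x,\tau I))\Big\},
\end{equation}
with the minimum at $\nu\propto e^{-\phi/\tau}\N(z,\tau I)$. We deduce that
\begin{equation}\label{eq:mid}
U_0(\phi)\le U_\tau(\phi)\le\tfrac12U_0(\phi)+\tfrac12U_{4\tau}(\phi).
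\end{equation}
The first inequality is Jensen's. For the second, let $X$ have the optimal law at temperature $4\tau$, and test \eqref{eq:gibbs} with the law of $(X+\prox_\phi(z))/2$. The first two terms are handled by convexity. The divergence equals that of $X$ from $\N(\E X,4\tau I)$, and its coefficient $\tau$ is at most $\frac12\cdot4\tau$. In particular, $0\le\kappa_{i+1}\le2\kappa_i$, so the sum in the proposition is finite.

\underline{Step 2: progress of a cut.}
If $\nu$ is log-concave and $\psi$ is convex and integrable, then $\nu(\psi\le\E_\nu\psi)\ge1/e$. We recall the proof of this form of Gr\"unbaum's inequality. The function $P(s)=\nu(\psi\le s)$ is log-concave by Pr\'ekopa's theorem, and $P(\psi)$ stochastically dominates a uniform variable. Hence $\log P(\E_\nu\psi)\ge\E_\nu\log P(\psi)\ge-1$.

Apply this with $\psi=-\langle g,\cdot\rangle$ for a separator $g$. For a subgradient, let $\psi$ be $\lphi$ minus the new linearization, which has mean less than $-\tau_j$. In either case the cut raises $\lphi$ by at least $\tau_j$ on a set of $\nu$-measure at least $1/e$. Since $1-e^{-1}(1-e^{-1})<e^{-1/4}$, it raises $U_{\tau_j}(\lphi)$ by at least $\tau_j/4$.

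Let $\ell_j$ be $\min\underline F$ at the end of stage $j$. During that stage, $\ell_{j-1}\le U_{\tau_j}(\lphi)\le F(p)+\tau_j\kappa_j$. Its number of calls therefore satisfies
\begin{equation}\label{eq:stage}
T_j\le1+4\kappa_j+4(F(p)-\ell_{j-1})/\tau_j.
\end{equation}

\underline{Step 3: the certificate.}
Let $x$ be the last point of stage $j$. The test in step 2, followed by \eqref{eq:gibbs}, \eqref{eq:mid}, and $\lphi\le\varphi$, gives
\[
F(x)\le\tau_j+U_{\tau_j}(\lphi)\le\tau_j+\tfrac12\ell_j+\tfrac12\big(F(p)+\tau_{j-1}\kappa_{j-1}\big).
\]
Since $F(p)\le F(x)$,
\[
F(p)-\ell_j\le F(x)-\ell_j\le\tau_{j-1}(1+\kappa_{j-1}).
\]
Thus stage $i+2$ is reached only if $1+\kappa_i>4^i\varepsilon$, and \eqref{eq:stage} gives $T_{i+2}\le80(1+\kappa_i)$. Also $T_1\le1+8\kappa_0+16(F(p)-\ell_0)/\eta$. Summing proves the bound. The output is an $\varepsilon$-solution because $\min\underline F\le F(p)$.
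\end{proof}

\subsection{From rejection counts to entropy}

The map $\prox_\varphi$ is the $1$-Lipschitz gradient of a convex function. Almost everywhere, its Jacobian is symmetric with eigenvalues in $[0,1]$. Define
\[
\cod(z)=n-\operatorname{div}\prox_\varphi(z)\in[0,n],\qquad
\cod_\tau(z)=\E_{Z'\sim\N(0,I)}\cod(z+\sqrt\tau Z').
\]
For a polyhedron $Q$, $\cod(z)$ is almost everywhere the codimension of the face onto which $z$ projects.

\begin{lemma}\label{lem:jacobian}
If $\{F\le F(p)+\tau\}$ contains a ball of radius $r$, then
\[
\kappa_\tau\le2+4\cod_\tau(z)\log\big(4n^{3/2}\sqrt\tau/r\big).
\]
\end{lemma}

\begin{proof}
The point $p_v=\prox_\varphi(z+v)$ minimizes the $1$-strongly convex function $F-\langle v,\cdot\rangle$. Hence
\[
F(p_v)-F(p)\le\langle v,p_v-p\rangle-\tfrac12\|p_v-p\|^2\le\tfrac12\|v\|^2.
\]
Let $x_\circ$ be the center of the ball, and put $\delta=1/(2n)$ and $\omega=r/(4n^{3/2}\sqrt\tau)$. Strong convexity gives $r\le\sqrt{2\tau}$, so $\omega<1$. For $\|v\|\le2\sqrt{n\tau}$, define
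\[
\Psi(v)=(1-\delta)p_v+\delta\Big(x_\circ+\frac{rv}{2\sqrt{n\tau}}\Big).
\]
Convexity gives $F(\Psi(v))-F(p)\le(\|v\|^2+\tau)/2$. The map $\Psi$ is Lipschitz and strongly monotone, hence injective.

An eigenvalue $\lambda$ of the Jacobian of $p_v$ becomes $(1-\delta)\lambda+\omega\ge(1-\delta)^\lambda\omega^{1-\lambda}$ for $\Psi$. Therefore $\det\nabla\Psi(v)\ge\frac12\omega^{\cod(z+v)}$. For $v\sim\N(0,\tau I)$, Markov's inequality shows that $\|v\|\le2\sqrt{n\tau}$ and $\cod(z+v)\le4\cod_\tau(z)$ hold together with probability at least $1/2$. Substituting $x=\Psi(v)$ in \eqref{eq:kappa} on this set gives
\[
e^{-\kappa_\tau}\ge\tfrac14e^{-1/2}\,\omega^{4\cod_\tau(z)}.\qedhere
\]
\end{proof}

We need two geometric properties of the lifted sets, which are verified in Appendix \ref{app}.

\begin{lemma}\label{lem:geometry}
In (P1) and (P2), the following hold.
\begin{enumerate}[label=(\alph*)]
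\item For $q\in Q$ and $0<r\le\sqrt\eta$, the set $Q\cap(q+r\ball_n)$ contains a ball of radius $r/\gamma$.
\item $\int_{Q+r\ball_n}e^{-at}\le e^{4ar}\int_Qe^{-at}$ for all $r\ge0$.
\end{enumerate}
\end{lemma}

The randomness of the center enters through the next lemma.

\begin{lemma}\label{lem:entropy}
Let $0<\tau\le\eta$. In (P1) and (P2),
\[
\E\cod_\tau(z)+\E\dist(z,Q)^2/\eta\le C(\beta+D_\mu).
\]
In (P3), $\E\cod_\tau(z)\le C(\beta+\sqrt{\beta D_\mu})$.
\end{lemma}

\begin{proof}
\underline{Step 1: a Fisher information bound.}
For $\sigma^2\in[\eta,2\eta]$, put $y=w+\sigma Z$ and $J=\E\|\E[Z\mid y]\|^2\le n$. We claim that
\begin{equation}\label{eq:J}
J\le C(\beta+D_\mu).
\end{equation}
We may assume that $\KL(\mu\|\pi)$ is finite. Then $\mu$ has a density and a finite first moment.

Let $e^{-W}$ be integrable. Compare the law of $(w,y)$ with the law under which $y$ has density proportional to $e^{-W}$ and $w\mid y\sim\N(y,\sigma^2I)$. The Gaussian kernels cancel in the density ratio. The chain rule for relative entropy and \eqref{eq:KLsplit} then give
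\begin{equation}\label{eq:chain}
J/2\le\E\log\mu(w)+\E W(y)+\log\int e^{-W}.
\end{equation}

In (P3), take $W=V$. For a measurable subgradient $V'$,
\[
\E[V(y)-V(w)]\le\sigma\E\langle V'(y),Z\rangle\le L\sigma\sqrt J\le J/4+2\beta.
\]
So \eqref{eq:chain} gives $J\le4\KL(\mu\|\pi)+8\beta$.

In (P1) and (P2), take $W=at+\dist(\cdot,Q)^2/(4\sigma^2)$. Since $\E[w\mid y]\in Q$,
\begin{equation}\label{eq:dist}
\E\dist(y,Q)^2\le\sigma^2J.
\end{equation}
By Fubini's theorem, Lemma \ref{lem:geometry}(b), and $4ar\le32a^2\sigma^2+r^2/(8\sigma^2)$,
\[
\frac{\int e^{-W}}{\int_Qe^{-at}}\le\int_0^\infty\frac r{2\sigma^2}\,e^{4ar-r^2/(4\sigma^2)}\,\D r\le2e^{64\beta}.
\]
The last coordinates of $w$ and $y$ have the same mean. Hence \eqref{eq:chain} gives $J/2\le\KL(\mu\|\pi)+J/4+\log2+64\beta$. This proves \eqref{eq:J}.

\underline{Step 2: integration by parts.}
Take $\sigma^2=\eta+\tau$. Then $z+\sqrt\tau Z'$ has the law of $y'$, where $y'=y-a\eta e_t$ in the lifted settings and $y'=y$ in (P3). Gaussian integration by parts, followed by conditioning on $y$, gives
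\[
\E\cod_\tau(z)=\frac1\sigma\E\langle Z,y'-\prox_\varphi(y')\rangle
\le\frac{\sqrt J}{\sigma}\big(\E\|y'-\prox_\varphi(y')\|^2\big)^{1/2}.
\]
In (P3) the last norm is at most $\eta L$, so the right side is at most $\sqrt{\beta J}$. In the lifted settings the norm is at most $\dist(y,Q)+a\eta$, so \eqref{eq:dist} bounds the right side by $J+\sqrt{\beta J}$. Finally, \eqref{eq:dist} with $\sigma^2=\eta$ gives $\E\dist(z,Q)^2/\eta\le2J+2\beta$. Now apply \eqref{eq:J}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $A=\beta+D_\mu$ in (P1) and (P2), and $A=\beta+\sqrt{\beta D_\mu}$ in (P3). Let $\mathcal L=\log(d\gamma/\varepsilon)$. We bound the two terms in Proposition \ref{prop:calls}.

In the lifted settings, $F(p)-\ell_0=\dist(z,Q)^2/2$. In (P3), $F(p)-\ell_0\le\eta^2L^2/2$. By Lemma \ref{lem:entropy}, the first term has expectation $\mathcal O(A)$.

Put $\Gamma=\sqrt\eta(\|Z\|+2\sqrt\beta)$. In every setting, $F(p+v)-F(p)\le\Gamma\|v\|+\|v\|^2/2$ whenever $F(p+v)$ is finite. By Lemma \ref{lem:geometry}(a), which is not needed in (P3), Lemma \ref{lem:jacobian} applies for $\tau\le\eta$ with $r=\tau/(\gamma(\Gamma+\sqrt\tau))$. At $\tau=\tau_i$,
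\[
\sqrt{\tau_i}/r\le2^i\gamma(1+\|Z\|+2\sqrt\beta)\le3\cdot2^i\gamma n^2(1+\|Z\|/n^2).
\]
Since $\cod_\tau\le n$, it follows that
\[
1+\kappa_i\le3+C(\mathcal L+i)\cod_{\tau_i}(z)+4\|Z\|/n.
\]
Thus $\E(1+\kappa_i)\le CA(\mathcal L+i)$ by Lemma \ref{lem:entropy}, and $\E(1+\kappa_i)^2\le Cn^2(\mathcal L+i)^2$.

The terms with $i\le C'\mathcal L$ contribute $\mathcal O(A\mathcal L^2)$. Each later term is at most $(1+\kappa_i)^2/(4^i\varepsilon)$. For a large universal $C'$, their expectations sum to $\mathcal O(1)$. \hfill$\square$

\section{Lower Bounds for Arbitrary RGO Implementations}\label{sec:rgo}

An RGO implementation need not compute a projection. The next theorem covers every implementation at the step size of \cite{DL}, and counts all calls, including tests of proposals.

\begin{theorem}\label{thm:rgo}
Let $\beta=1$ and $n=\min\{d,\log M/\log d\}$. Suppose an algorithm makes at most $T$ calls. Suppose that, for every instance and every $M$-warm $\mu$, its output is within total variation distance $1/2$ of $\N(z,\eta I)|_Q$ on average over $(w,z)$. Then
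\begin{enumerate}[label=(\alph*)]
\item $T\ge cn/\log d-1$ in (P1), even for $f=0$;
\item $T\ge c\sqrt n/\log d-1$ in (P2).
\end{enumerate}
\end{theorem}

Without lifting, truncating the sampler of \cite[Theorem 2]{VN} achieves this accuracy with $328$ evaluations at every center. Part (b) is therefore a cost of the lifting itself.

\begin{proof}
We may assume that $n$ is large. Both examples hide a uniform vector $b\in\{\pm1\}^k$ and have three properties.
\begin{itemize}
\item Each query has at most $2k+1$ possible answers as $b$ varies. The input can be generated from one call and randomness independent of $b$.
\item The true RGO output lies in a set $A_b$ with probability at least $0.9$.
\item A fixed point lies in $A_b$ for at most a fraction $2^{-k/40}$ of the vectors $b$.
\end{itemize}
Once the independent randomness is fixed, the algorithm has at most $(2k+1)^{T+1}$ possible outputs. Hence $0.4\le(2k+1)^{T+1}2^{-k/40}$, which gives $T\ge ck/\log d-1$.

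\underline{Part a:}
Let $k=\lfloor n/2\rfloor$, $f=0$, and
\[
K=\{x\in[-1,3]^k\times[-1,1]^{d-k}:\ x_i\le1\text{ whenever }b_i=-1\}.
\]
Take $R_{\rm in}=1$, $R_{\rm out}=3\sqrt d$, and $L=1/R_{\rm out}$, so that $\sqrt\eta=1/(d+1)$. The oracle returns the first violated facet, testing the known facets first.

Start uniformly on $[1-\sqrt\eta,1]^k\times[-1,1]^{d-k}$, with $t_0$ drawn from its conditional law. The warmness is at most $(4d+4)^k\le M$. For each $i\le k$, we have $z_i\ge1$ with probability at least $\tail(1)>0.15$. If also $b_i=1$, reflection about $1$ shows that the $i$th coordinate of the RGO output exceeds $1$ with probability at least $1/2$.

Thus the first $k$ output coordinates exceed $1$ independently, each with probability more than $1/30$. Let $A_b$ consist of the points of $Q$ for which at least $k/40$ of them exceed $1$. Such a point forces $k/40$ entries of $b$ to equal $1$, so all three properties hold.

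\underline{Part b:}
Let $l=\lfloor n/4\rfloor$, and let $k\le l$ be of order $\sqrt l$, as chosen below. For $(x,\xi,u)\in\R^l\times\R^k\times\R^{d-l-k}$, set
\[
\psi_b(\xi)=\max_i[b_i\xi_i]_+,\qquad f=\frac{\|x\|+\psi_b(\xi)}2,\qquad h=\frac{[\|\xi\|-d]_++[\|u\|-R]_+}{d}.
\]
Then $a=\eta=1$. An answer is determined by one signed index, or by the fact that $\psi_b=0$. Draw $x_0$ and $\xi_0$ uniformly from their unit balls, and draw $u_0,s_0,t_0$ as in Subsection \ref{sub:lowerproof}. For large $R$, the warmness is at most $2e^2\,2^ll!\,d^kk!\le d^{4l}\le M$. With probability at least $0.98$,
\[
\|z_x\|\le2\sqrt l,\qquad\|z_\xi\|\le2\sqrt k,\qquad\|z_u\|\le R-5d,\qquad|z_s|,|z_t|\le20.
\]
Fix such a center.

Consider the RGO on $Q'=\{s\ge0,\ f+s\le t\}\supseteq Q$. Its $\xi$-marginal has density proportional to $W(\psi_b(\xi))$ with respect to $\N(z_\xi,I)$, where
\[
W(v)=\Pr\big(s\ge0,\ \tfrac12\|x\|+\tfrac12v+s\le t\big),\qquad(x,s,t)\sim\N((z_x,z_s,z_t),I).
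\]
The function $W$ is log-concave by Pr\'ekopa's theorem. At $v=0$ the event requires $\|x\|\le\sqrt l/2$ or $t\ge\sqrt l/4$, so $W(0)\le e^{-cl}$. On the other hand, $W(-5\sqrt l)\ge\tail(20)/2$ for large $l$. Log-concavity gives a universal $c_1\in(0,1]$ with
\[
W(v)\le W(0)\,e^{-c_1\sqrt l\,v}\qquad(v\ge0).
\]
The orthant $\{\psi_b=0\}$ has $\N(z_\xi,I)$-measure at least $e^{-6k}$, as one sees by integrating over its unit cube. So the relative density of $\xi$ is at most $\exp(6k-c_1\sqrt l\,\psi_b(\xi))$.

Put $\delta=e^{-16}$ and $k=\lfloor c_1\delta\sqrt l/7\rfloor$. Then $\psi_b(\xi)>\delta$ has probability at most $e^{-k}$. The probability that at least $k/2$ coordinates of $\xi$ lie in $[-\delta,\delta]$ is at most $e^{6k}2^k\delta^{k/2}\le e^{-k}$. The same density bound and Gaussian tails give $h=0$ with probability $1-o(1)$. Therefore
\[
A_b=Q'\cap\{h=0,\ \psi_b(\xi)\le\delta,\ |\xi_i|>\delta\text{ for at least }k/2\text{ indices}\}
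\]
has probability $1-o(1)$. Since $A_b\subseteq Q\subseteq Q'$, its probability under the true RGO is no smaller. A point of $A_b$ forces $b_i=-\operatorname{sign}\xi_i$ at $k/2$ indices, which gives the third property.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We have determined, up to logarithms, how the cost of the optimization step in the proximal sampler depends on dimension, step size, and warmness. The linear dimension dependence in \cite{DL} can be removed from a warm start and is necessary from a cold one. At their step size, lifting squares the cost of this step, and it can make the RGO itself polynomially more expensive.

Three questions remain. We count only oracle calls and have not analyzed Algorithm \ref{alg} with approximate centroids. The rejection phase still uses $\mathcal O(M)$ proposals, so we have no upper bound matching Theorem \ref{thm:rgo}. Finally, our lower bounds do not apply when the proximal map of $f$ is itself an oracle.

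\appendix
\section{Supporting Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:regular}}

\underline{Part a:}
For large $n$ we have $N\le e^n$, and a standard Gaussian vector has norm above $3\sqrt n$ with probability at most $e^{-2n}$. So with probability $1-o(1)$, all points have norm at most $3\sqrt n$.

For a fixed unit vector $v$, \eqref{eq:tail} gives
\[
\Pr(G(v)\le0.9\sqrt n)=\exp(-N\tail(0.9\sqrt n))\le\exp(-e^{0.09n}).
\]
Take a union bound over a $\frac1{20}$-net of the sphere with at most $41^n$ points. With probability $1-o(1)$, every unit vector then has $G(v)\ge\frac34\sqrt n$. This proves (a).

\underline{Part b:}
Define $t_1$ by $N\tail(t_1)=10^{-4}$. By \eqref{eq:tail}, $\sqrt n\le t_1\le\sqrt n+\log(10^4m)/\sqrt n$. Set
\[
f_\circ(x)=\frac{t_1\|x\|}{30\sqrt n},\qquad\nu_\circ\propto e^{-f_\circ},\qquad
S=\{x:29n\le\|x\|\le31n,\ f(x)\le f_\circ(x)\}.
\]
Under $\nu_\circ$, the norm is $30\sqrt n/t_1$ times a $\operatorname{Gamma}(n,1)$ variable, so the norm condition holds with probability $1-o(1)$. Also $\E\nu_\circ(f>f_\circ)\le10^{-4}$. Hence $\nu_\circ(S)\ge0.98$ with probability at least $0.99$.

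In polar coordinates, $\int e^{-f}/\int e^{-f_\circ}$ is the average of $(t_1/G(v))^n$ over the sphere. On the event in (a), if $s=t_1-G(v)>0$, then
\[
(t_1/G(v))^n\le e^{\frac43\sqrt n\,s},\qquad10^4N\tail(G(v))\ge e^{\frac34\sqrt n\,s}.
\]
Thus $(t_1/G(v))^n\le1+10^8(N\tail(G(v)))^2$ for every $v$. The variable $N\tail(G(v))$ is stochastically dominated by $\operatorname{Exp}(1)$, so its second moment is at most $2$. By Markov's inequality, outside a further event of probability $0.01$,
\[
\int e^{-f}\le100\,(1+2\cdot10^8)\int e^{-f_\circ}.
\]
The density of $\nu_\circ(\cdot\mid S)$ is at most $e^{-f}/(0.98\int e^{-f_\circ})$. So (b) holds with $M_0=10^{11}$, and the total failure probability is at most $0.02+o(1)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:geometry}}

\underline{Part a:}
In (P1), we have $a\ge L$ and $\sqrt\eta\le\sqrt d/a\le R_{\rm out}$. Let $q=(x,t)$ and $\vartheta=r/(8R_{\rm out})\le1$. Consider the ball of radius $\vartheta R_{\rm in}=r/\gamma$ centered at $((1-\vartheta)x,\ t+r/2)$. Each of its points $(x',t')$ has $x'\in K$, $\|x'-x\|\le r/4$, and $t'\ge t+3r/8$. Hence $f(x')\le at'$. The ball lies within distance $3r/4$ of $q$.

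In (P2), put $r'=r/8$ and consider the ball of radius $r'$ centered at $q+(0,2r',5r')$. Relative to $q$, its points move $x$ by at most $r'$, raise $s$ by between $r'$ and $3r'$, and raise $t$ by at least $4r'$. Since $a\ge\max\{L_f,L_h\}$, both constraints remain valid. The ball lies within distance $(\sqrt{29}+1)r'\le r$ of $q$.

\underline{Part b:}
Step 1 in the proofs of \cite[Lemmas 4.6 and D.3]{DL} shows that $\int_{Q+r\ball_n}e^{-at}\le e^{C_Lr}\int_Qe^{-at}$. For our parameters, $C_L=a+\sqrt{a^2+L^2}$ in (P1), and $C_L=\sqrt{2a^2+L_f^2}+\sqrt{a^2+L_h^2}$ in (P2). Both are at most $4a$. \hfill$\square$

\end{document}
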